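\documentclass[journal,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{remark}{Remark}
\newcommand\norm[1]{\left\lVert#1\right\rVert}
\newcommand\abs[1]{\left|#1\right|}
\newcommand\intr{\operatorname{int}}
\newcommand\G{\mathcal{G}}

\begin{document}

\title{A Sharp Inertia Margin for Exact Tracking by a Swarm on a Tilting Plane}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A swarm of robots on a tilting plane acts on the plane through an abstract state made of its torque and its moment of inertia. Crandall and Wickenheiser keep the robots on the plane by commanding only absolutely constrained abstract states, whose share of the abstract space vanishes as the swarm grows. We determine how far this restriction can be relaxed for exact tracking. The answer depends on the margin between the commanded inertia and its largest possible value, and the threshold is the inertia of the heaviest robot at the edge of the plane. Above the threshold, a law with two auxiliary states tracks every continuously differentiable command of positive variance, for single integrators without speed limits that start at distinct interior positions. If the margin may fall to any fixed fraction of the threshold, deciding whether a single feasible inertia ramp can be tracked is PSPACE-complete, and tracking may force the $N$ robots to travel a distance exponential in $N$. The lower bounds use nearly equal masses specified to $O(N)$ bits.
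\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{bstraction} lets a designer command a large group of robots through a few aggregate quantities. Belta and Kumar steer the centroid and spread of a group in this way \cite{Belta}, and Yang, Freeman, and Lynch estimate and control such moments in a decentralized manner \cite{Yang}. Recent work reaches moments of arbitrary order, with local convergence in free space \cite{Chen}.

Crandall and Wickenheiser \cite{CW} use an abstract state as the input to a parent system, and they examine how limits on the robots' positions appear in the abstract space. An abstract state is absolutely constrained if every configuration that produces it respects the limits, and partially constrained if only some do. Their framework admits commands of both kinds, but it leaves the second kind to a swarm controller that they do not construct. Their example, a swarm balancing a tilting plane, uses only the first kind. This raises the question of how much of the partially constrained region any swarm controller can make available to the parent.

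Two other lines of work bear on this question. For redundant manipulators, a weighted pseudo-inverse is a standard way to avoid joint limits \cite{Chan}, although the weighting creates new singular configurations. On the negative side, motion planning for planar linkages is PSPACE-hard \cite{HJW}. The discrete problems closest to ours concern reconfiguration of subset sums. Moving one item at a time while keeping the sum in an interval is NP-hard \cite{Ito}, and the variants with three-item moves or with a constant number of linear inequalities are PSPACE-complete \cite{Cardinal}. Those reductions are free to design a mechanism or a system of constraints. On the tilting plane the robots never meet, their lanes are identical, and one list of masses defines both the torque and the inertia.

In this study we locate the limit for the tilting plane. Let the margin of a command be the amount by which its inertia falls short of the value attained with every robot at an edge. Let the half-length of the plane be the unit of length, and let $m_{\max}$ be the largest mass. We prove the following results on exact tracking.
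\begin{itemize}
\item For single integrators with unlimited speed and distinct interior initial positions, a weighted pseudo-inverse law never reaches a singularity while a $C^1$ command has positive variance and margin greater than $m_{\max}$. For a bounded mass ratio, this raises the usable share of the feasible abstract states from $O(1/N)$ to $1-O(1/N)$.
\item For every fixed $\gamma\in(0,1)$, if the margin is only required to exceed $(1-\gamma)m_{\max}$, then trackability is PSPACE-complete for one ramp of inertia at zero torque, with data written in binary. This holds even when every point of the ramp is known to be feasible and the masses are nearly equal.
\item Some of these ramps can be tracked, but only by motions of total length $2^{\Omega(N)}$.
\end{itemize}
To our knowledge, neither the threshold nor any hardness result for this system was known. The form of the control law is not new, but its global guarantee is.

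Section \ref{sec:method} sets up the problem and characterizes the trackable ramps. Section \ref{sec:main} states the main results, and Section \ref{sec:example} exhibits an obstruction for the four robots simulated in \cite{CW}. The longer proofs are in the appendices.

\section{Method}
\label{sec:method}

\subsection{Abstraction and Constraints}
There are $N\geq2$ robots in separate lanes, with masses $m_i>0$ and total mass $M$. Robot $i$ is at signed distance $p_i$ from the axis. We choose units in which gravity is $1$ and the position constraint is $p\in X=[-1,1]^N$. The abstraction of \cite{CW} and the \emph{margin} are
\begin{equation}
\phi(p)=(\tau,J)=\Big(\sum_i m_ip_i,\ \sum_i m_ip_i^2\Big),\qquad D=M-J=\sum_i m_i(1-p_i^2).
\end{equation}
An abstract state in $\phi(\mathbb R^N)$ belongs to the absolutely constrained set $A_A$ if its whole preimage lies in $X$. The \emph{feasible set} $\phi(X)$ consists of $A_A$ and the partially constrained states. For $0\leq\delta<M$, define the convex region
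\begin{equation}
A_\delta=\left\{(\tau,J)\ \middle|\ \tau^2/M<J<M-\delta\right\}.
\end{equation}
The first inequality says that the variance $\varsigma^2=J/M-(\tau/M)^2$ is positive. The feasible set lies in the closure of $A_0$, whose area is $4M^2/3$, and $A_\delta$ occupies the fraction $(1-\delta/M)^{3/2}$ of this area.

The region $A_{m_{\max}}$ is feasible. Indeed, every torque in $[-M,M]$ can be produced with all robots but one at the edges, so that $D\leq m_{\max}$. Contracting this configuration toward its mean produces every smaller inertia down to $\tau^2/M$.

The set $A_A$ is far smaller. As in the extremal case of Samuelson's inequality \cite{Samuelson}, any abstract state can be produced with the lightest robot at $\tau/M\pm\varsigma\sqrt{(M-m_{\min})/m_{\min}}$ and the others at one common point. Hence $\abs{\tau}/M+\varsigma\sqrt{N-1}\leq1$ on $A_A$. Integrating $M\varsigma^2$ over $\tau$ shows that $A_A$ occupies at most the fraction $1/(2N-2)$ of the area of $A_0$.

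\subsection{Trackability}
\begin{definition}[Trackable Command]
A continuous command $\mathbf a_d=(\tau_d,J_d):[0,T]\to\mathbb R^2$ is trackable from $p^0\in X$ if there is a continuous $p:[0,T]\to X$ with $p(0)=p^0$ and $\phi(p(t))=\mathbf a_d(t)$ for all $t$.
\end{definition}

The definition allows centralized planning and advance knowledge of the command. A command that is not trackable therefore defeats every controller, whatever the dynamics of the robots.

\begin{definition}[Ramp]
A ramp consists of rational masses, a rational $p^0\in X$ with $\tau(p^0)=0$, and a rational $J_1>J_0:=J(p^0)$. Its command is $\tau_d(t)=0$, $J_d(t)=J_0+t(J_1-J_0)$ for $t\in[0,1]$.
\end{definition}

A ramp asks the swarm to spread out while the plane stays balanced. The motion takes place in the polytope $P=\{p\in X\mid\tau(p)=0\}$. Write $\langle p,q\rangle=\sum_i m_ip_iq_i$, so that $J(p)=\norm p^2$. For $p\in P$, let $F(p)$ be the face of $P$ on which $\langle p,\cdot\rangle$ is largest. Since $\langle p,q-p\rangle\geq0$ on this face,
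\begin{equation}
J(q)\geq J(p)+\norm{q-p}^2\qquad\text{for all }q\in F(p).
\label{eq:face}
\end{equation}
Call a vertex or edge of $P$ \emph{open} if $J>J_0$ at all of its points. The following reduction to edges is in the spirit of reverse convex programming \cite{HJ}.

\begin{theorem}
\label{thm:walk}
A ramp is trackable if and only if some walk along open edges of $P$ leads from an open vertex of $F(p^0)$ to a vertex with $J\geq J_1$. Moreover, every tracking motion $p(t)$ yields such a walk $q^0,\dots,q^L$ and times $t_0\leq\dots\leq t_L$ with $q^k\in F(p(t_k))$.
\end{theorem}
\begin{proof}
Let $p(t)$ track the ramp. A vertex that is not optimal for $\langle p,\cdot\rangle$ remains so under a small change of $p$, so $F(p')\subseteq F(p)$ for all $p'$ near $p$. Choose $t_0>0$ with $F(p(t_0))\subseteq F(p^0)$. By compactness, $[t_0,1]$ has a finite partition such that, for any two consecutive points, one of the faces $F(p(t))$ contains the other. By \eqref{eq:face}, all vertices and edges of these faces are open, and $J\geq J_1$ on the last face. The graph of each face is connected, so we can walk through the faces in order.

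Conversely, let $\Gamma:[0,1]\to P$ traverse the segment from $p^0$ to the first vertex $q^0$ and then the walk. We have $q^0\neq p^0$ and $\langle p^0,q^0-p^0\rangle\geq0$, so $J(\Gamma(s))>J_0$ for all $s>0$. The function
\[
\chi(s)=s\cdot\min\Big\{1,\ \min_{s'\geq s}\frac{J(\Gamma(s'))-J_0}{J_1-J_0}\Big\}
\]
is an increasing homeomorphism of $[0,1]$, and $J(\Gamma(s))\geq J_d(\chi(s))$. For $s>0$ set $p(\chi(s))=\sqrt{J_d(\chi(s))/J(\Gamma(s))}\,\Gamma(s)$. This point lies in $P$ because $0\in P$. It has the commanded inertia and tends to $p^0$ as $s\to0$.
\end{proof}

\begin{remark}
The single integrator controller of \cite{CW} imposes $\dot{\mathbf a}=K(\mathbf a_d-\mathbf a)+\dot{\mathbf a}_d$ with $K$ diagonal and positive. For the set point $(0,J_1)$, these dynamics run along the ramp and approach its end. Since $P$ has finitely many vertices, Theorem \ref{thm:walk} shows that they can be realized within $X$ exactly when the ramp is trackable. Our hardness result therefore applies to set-point regulation in that architecture.
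\end{remark}

\section{Tracking in the Partially Constrained Region}
\label{sec:main}

\subsection{Swarm Controller}
Consider single integrators $\dot p_i=u_i$. Following the idea of weighted least-norm control \cite{Chan}, we slow each robot as it nears an edge. Let $\nu_i=m_i(1-p_i^2)$, and take as the auxiliary abstract state the two numbers
\begin{equation}
c=\frac1D\sum_i\nu_ip_i,\qquad S=\sum_i\nu_i(p_i-c)^2 .
\end{equation}
Every robot applies the same law, which does not involve its own mass:
\begin{equation}
u_i=(1-p_i^2)\big(\alpha+\beta(p_i-c)\big),\qquad
\alpha=\frac{\dot\tau_d}{D},\qquad \beta=\frac{\dot J_d/2-c\,\dot\tau_d}{S}.
\label{eq:law}
\end{equation}
The law is singular when the robots away from the edges all coincide. Such configurations can have abstract states inside $A_{m_{\max}}$, so restricting the command does not by itself exclude them. We show that the closed loop cannot reach them.

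\begin{theorem}
\label{thm:law}
Let $U=A_{m_{\max}}\cup\intr A_A$. Let $p^0\in(-1,1)^N$ have distinct coordinates, and let $\mathbf a_d:[0,T]\to U$ be $C^1$ with $\mathbf a_d(0)=\phi(p^0)$. Then \eqref{eq:law} has a solution on all of $[0,T]$, this solution stays in $(-1,1)^N$, and $\phi(p(t))=\mathbf a_d(t)$. If all masses are equal, the same holds with $U=\intr\phi(X)$.
\end{theorem}
\begin{proof}
See Appendix \ref{apx:law}.
\end{proof}

Error feedback is obtained by replacing $\dot{\mathbf a}_d$ in \eqref{eq:law} with $K(\mathbf a_d-\mathbf a)+\dot{\mathbf a}_d$. The theorem then applies whenever the resulting abstract trajectory stays in $U$. By convexity, this is so if $K$ is a positive scalar and the initial abstract state and a constant set point both lie in $A_{m_{\max}}$.

\begin{remark}
There is no swarm for which $A_{m_{\max}}$ can be replaced by $A_\delta$ with $\delta<m_{\max}$. Choose $\bar p\in(0,1)$ with $\delta<M(1-\bar p^2)<m_{\max}$, and let the coordinates of $p^0$ be distinct and very close to $-\bar p$. The segment from $\phi(p^0)$ to $\phi(-p^0)$ lies in $A_\delta$ and has constant margin below $m_{\max}$. At its end the variance is so small that all positions must be positive. The heaviest robot would have to cross the axis, where $D\geq m_{\max}$.
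\end{remark}

\subsection{Lower Bounds}
The command in the last remark may leave the feasible set. One could still hope to track all feasible commands, as for equal masses, or at least to recognize the trackable ones. Both hopes fail just below the threshold.

\begin{definition}[$\gamma$-Tight Ramp]
For $\gamma\in(0,1)$, a ramp is $\gamma$-tight if $m_{\min}\geq(1-\gamma)m_{\max}$, its command lies in $A_{(1-\gamma)m_{\max}}$, and it is supplied with a configuration $q^*\in P$ such that $J(q^*)>J_1$.
\end{definition}

Each point of such a command is produced by a configuration $\kappa q^*$ with $0<\kappa<1$, at which $\phi$ is a submersion. The whole command thus lies in the interior of the feasible set.

\begin{theorem}
\label{thm:pspace}
Deciding whether a ramp, written in binary, is trackable is PSPACE-complete. For every fixed rational $\gamma\in(0,1)$, this remains true for $\gamma$-tight ramps whose numbers have $O(N)$ bits.
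\end{theorem}
\begin{proof}
See Appendix \ref{apx:pspace}.
\end{proof}

The next bound needs no complexity assumption.

\begin{theorem}
\label{thm:length}
There is a constant $c_0>0$ with the following property. For every fixed rational $\gamma\in(0,1)$ and infinitely many $N$, there is a trackable $\gamma$-tight ramp with $N$ robots and $O(N)$-bit numbers for which every tracking motion makes the robots travel a total distance of at least $2^{c_0N}$.
\end{theorem}
\begin{proof}
See Appendix \ref{apx:length}.
\end{proof}

The mechanism is as follows. Take an odd number of robots with masses near $1$. At a vertex of $P$, one robot is near the axis and the rest are at the edges. Handing the central role to another robot needs a margin close to $3/2$. If the ramp starts at about this margin, the small differences between the masses decide which handovers are possible. We choose these differences so that groups of seven robots behave as Boolean variables.

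\section{Example Case}
\label{sec:example}
An obstruction already occurs for the masses $(0.3552,\,0.3532,\,0.6762,\,0.4596)$ simulated in \cite{CW}. We keep our normalized units and round the computed values. The point $q=(-1,-1,1,0.070)$ is a vertex of $P$ with $J(q)=1.387$. Start at $p^0=0.95q$, so that $J_0=1.252$ and $F(p^0)=\{q\}$.

Three edges of $P$ meet at $q$. Along each, robot 4 moves together with one other robot, and $J$ is least where the two coincide. The three minima are $1.157$, $1.158$, and $1.150$, so none of these edges is open. By Theorem \ref{thm:walk}, a ramp from $p^0$ is trackable exactly when $J_1\leq J(q)$.

The vertex $(-1,0.392,1,-1)$ has $J=1.545$. The ramp to $J_1=1.5$ therefore lies in the interior of the feasible set, and no controller can track it.

\section{Conclusion}
On the tilting plane, commands need not be confined to the absolutely constrained region. For single integrators at distinct interior positions, two auxiliary states suffice for every $C^1$ command with positive variance and margin above $m_{\max}$. Lowering this margin by any fixed percentage makes trackability PSPACE-complete and can force exponentially long motions.

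The results concern exact tracking by the swarm, and the stability of the parent must still be established separately. Theorem \ref{thm:law} gives no uniform bound on the robots' speeds. Theorems \ref{thm:pspace} and \ref{thm:length} rely on exponentially fine differences between masses, and we make no claim about hardness at a fixed tracking tolerance.

\appendices

\section{Proof of Theorem \ref{thm:law}}
\label{apx:law}
\begin{proof}
The vector field is continuous in $t$ and smooth in $p$ where $D>0$ and $S>0$, which includes $p^0$. Along a solution, all coordinates obey one scalar differential equation with equilibria at $\pm1$. They therefore remain distinct and in $(-1,1)$. Since $\sum_i\nu_i(p_i-c)=0$,
\[
\dot\tau=\alpha D=\dot\tau_d,\qquad \dot J=2(\alpha cD+\beta S)=\dot J_d ,
\]
so tracking is exact. As $U\subseteq A_0$, the margin is bounded away from zero, and $\alpha$ and $\beta S$ are bounded. Suppose that the maximal solution exists only on $[0,t^*)$, with $t^*\leq T$.

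\emph{The limiting configuration.} We must have $\liminf S=0$ as $t\to t^*$. For each $s>0$, the derivative $\dot S$ is bounded while $S\geq s$, so $S$ crosses $[s,2s]$ only finitely often. Hence $S\to0$. At any limit point of $p(t)$, some coordinates lie in $(-1,1)$ because $D>0$, and these are all equal because $S=0$. Only finitely many such points have torque $\tau_d(t^*)$. The limit set is connected, so $p(t)$ converges to a point $p^*$, and $c$ converges to the common value $c^*\in(-1,1)$ of its interior coordinates.

Some robot $k$ has $p_k^*=\pm1$, since the variance is positive. We claim that at least two robots are at $c^*$. If only one were, then $D(p^*)\leq m_{\max}$, so $\phi(p^*)\notin A_{m_{\max}}$. Moving robot $k$ slightly beyond the edge shows that $\phi(p^*)\notin\intr A_A$. For equal masses, $p^*$ would be a vertex of the slice $X\cap\{\tau=\tau(p^*)\}$, all of whose vertices are permutations of one another. It would then maximize the convex function $J$ on the slice, so $\phi(p^*)\notin\intr\phi(X)$. In either case $\mathbf a_d(t^*)\notin U$, which proves the claim. Fix two robots $i\neq j$ with limit $c^*$.

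\emph{A bound on $\dot c$.} We have
\[
\frac{d}{dt}(Dc)=\sum_l m_l(1-3p_l^2)u_l
=\alpha\sum_l\nu_l(1-3p_l^2)-3\beta\sum_l\nu_l(p_l+c)(p_l-c)^2 .
\]
The last term is at most $6\abs\beta S$ in magnitude. Since $\dot D$ is also bounded, so is $\dot c$.

\emph{Cancelling the singular gain.} For $\xi,c\in(-1,1)$, define
\[
\psi(\xi,c)=(\xi-c)(1-\xi)^{-(1+c)/2}(1+\xi)^{-(1-c)/2}.
\]
Differentiation gives $\psi_\xi>0$ and $(1-\xi^2)(\xi-c)\psi_\xi=(1-c^2)\psi$. Thus $y_l=\psi(p_l,c)$ satisfies
\begin{equation}
\dot y_l=\beta(1-c^2)y_l+E(p_l,t),\qquad E(\xi,t)=\alpha(1-\xi^2)\psi_\xi+\dot c\,\psi_c .
\label{eq:lin}
\end{equation}
From here on $t$ is close to $t^*$, and $C$ denotes constants independent of $t$. Near $(c^*,c^*)$ the function $\psi$ is smooth and $\psi_\xi$ is bounded away from zero. Hence $\abs{E(p_i,t)-E(p_j,t)}\leq C\abs{y_i-y_j}$, and $y_i-y_j$ is nonzero and tends to zero. For robot $k$,
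\[
\frac{E(p_k,t)}{y_k}=\frac{\alpha(1-c^2)-\dot c}{p_k-c}+\frac{\dot c}{2}\log\frac{1+p_k}{1-p_k}.
\]
Since $\abs{c^*}<1$, we have $\log\abs{y_k}\geq C^{-1}\abs{\log(1-\abs{p_k})}\to\infty$. The last display is therefore at most $C\log\abs{y_k}$ in magnitude.

Let $\Lambda=\log\abs{y_k}-\log\abs{y_i-y_j}$. Then $\Lambda\geq\log\abs{y_k}\to\infty$. When we differentiate $\Lambda$ using \eqref{eq:lin}, the terms $\beta(1-c^2)$ cancel, leaving $\dot\Lambda\leq C\Lambda$. By Gronwall's inequality $\Lambda$ is bounded as $t\to t^*$, a contradiction.
\end{proof}

\section{Proof of Theorem \ref{thm:pspace}}
\label{apx:pspace}
The reduction passes through a one-player game.

\begin{definition}[Token Game]
A game has an odd number of tokens, each with an integer weight $w_i$ and a rational radius $r_i$, and an initial state. A state is a vector $x$ of signs $\pm1$ whose side $\sigma=\sum_ix_i$ is $\pm1$. Its value is $V=\sum_iw_ix_i$ and its height is $h=\sigma V$. A move flips the sign of a token $i$ that satisfies
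\[
x_i=\sigma\qquad\text{and}\qquad\abs{V-w_ix_i}\leq r_i .
\]
A token is ordinary if $r_i=5w_i/4$.
\end{definition}

Moves are reversible, and the rules are invariant under $x\mapsto-x$. Flipping token $i$ reverses the side and changes the height to $h'=2w_i-h$. An ordinary token of sign $\sigma$ can be flipped exactly when
\begin{equation}
-w_i/4\leq h\leq9w_i/4,\qquad\text{that is, when }4h+w_i\geq0\text{ and }4h'+w_i\geq0 .
\label{eq:window}
\end{equation}
In particular, an ordinary token of negative weight never moves. In Appendix \ref{apx:lemmas}, Lemma \ref{lm:gadget} simulates other tokens by ordinary ones, and Lemma \ref{lm:embed} realizes ordinary tokens as robots.

\begin{proof}[Proof of Theorem \ref{thm:pspace}]
The vertices of $P$ have polynomial bit length. Adjacency, openness, and membership in $F(p^0)$ can be tested in polynomial time. The walk in Theorem \ref{thm:walk} can thus be guessed one vertex at a time, and the problem is in PSPACE by Savitch's theorem \cite{Savitch}.

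For hardness we use the following theorem of Gopalan et al.\ \cite{GKMP}. Given a CNF formula with at most three literals per clause and two satisfying assignments $y^0$ and $y^1$, it is PSPACE-complete to decide whether $y^1$ can be reached from $y^0$ by changing one variable at a time through satisfying assignments. We may assume that no clause repeats a variable. Add a variable $z$, initially true, and a clause $z\vee\ell$ for each literal $\ell$ that is true in $y^1$. Then $z$ can be made false if and only if $y^1$ is reachable.

\emph{Step 1: a game with general radii.} We use the usual digit encoding of clauses in a subset sum. Represent true by $+1$, so that a literal is a function $\ell(y)=\pm y_k$. Let clause $C_j$, $j\geq1$, have $n_j$ literals. Introduce a token $y_k$ for each variable, four slack tokens $\xi_{j1},\dots,\xi_{j4}$ for each clause, and a constant token of sign $+1$. Their weights are the coefficients in
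\begin{equation}
V=\sum_j8^j\Big(2\sum_{\ell\in C_j}\ell(y)-\sum_{l=1}^4\xi_{jl}+2n_j-8\Big)=2\sum_j8^j(b_j-2-d_j),
\label{eq:digits}
\end{equation}
where $b_j=\sum_{\ell\in C_j}(1+\ell(y))$ and $d_j$ counts the positive slack tokens of $C_j$. All weights are even. The constant token has negative weight and is ordinary, so it never moves. Variable tokens have radius $0$. Slack tokens have radius $R=\sum_i\abs{w_i}$, which never restricts them.

Add two placeholders with weight $0$, radius $-1$, and sign $+1$. If there are now $n$ tokens, add $n+1$ reserve tokens with weight $0$ and radius $R$. Start the variables at the initial assignment and the slack tokens at $+1$, and choose the reserve signs so that $\sigma=1$. Call this game $\G_0$. In every state $n+1$ tokens have sign $\sigma$, and at least one of them is a reserve token. The side can therefore be reversed at any time without changing $V$.

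The quantity $V-w_ky_k$ is \eqref{eq:digits} evaluated at $y_k=0$. The digits $b_j-2-d_j$ are integers in $[-6,4]$, so this quantity vanishes only if every digit does. Some setting of the slack tokens achieves this exactly when $b_j\geq2$ for all $j$. That means that every clause has a true literal on a variable other than $y_k$, or equivalently that the formula holds both before and after $y_k$ changes. Thus the variable tokens perform precisely the permitted sequences of changes.

\emph{Step 2: ordinary tokens.} Apply Lemma \ref{lm:gadget} in turn to every variable, slack, and reserve token other than $z$. Call the result $\G_1$. By part (i) of the lemma, every play of $\G_0$ can be simulated in $\G_1$, and $z$ can be flipped in some play of $\G_1$ only if this is possible in $\G_0$.

\emph{Step 3: detecting the flip of $z$.} Let $G$ be $100$ times the sum of the absolute weights in $\G_1$. Form $\G_2$ by turning the placeholders into ordinary tokens of weights $G$ and $-G$. The second never moves. The first, which we call the marker, can be flipped whenever its sign is $\sigma$. While the marker is positive, the two weights cancel and the other tokens move as in $\G_1$. While it is negative, $V$ is within $G/100$ of $-2G$ and no other token can move.

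If $z$ can never be flipped, every reachable state with $x_z=\sigma$ has $\sigma=1$, and so $h=V\leq G/100$. If $z$ can be flipped, then we flip it, make the side positive with a simulated reserve move if necessary, and flip the marker. This gives a state with $x_z=\sigma=-1$ and $h\geq G$.

Now apply Lemma \ref{lm:gadget} to $z$, with scale $H$, to obtain a game $\G_3$ of ordinary tokens. Put $\Delta=4H+G$. By part (ii) of the lemma, a state of height at most $-\Delta$ is reachable in $\G_3$ if and only if $y^1$ is reachable from $y^0$. In either case we can write down a state $x^*$ of height at most $-\Delta$. Take any state of $\G_0$ with $z$ false and with positive side and placeholders, flip the marker, and make the three moves in part (ii).

The number of tokens is linear in the number of variables and clauses. Each replacement multiplies the sum of the absolute weights and radii by a bounded factor, so the weights have linearly many bits. Lemma \ref{lm:embed} now produces the required ramp in polynomial time.
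\end{proof}

\section{Proof of Theorem \ref{thm:length}}
\label{apx:length}
\begin{proof}
Formulas with exponentially long reconfiguration sequences appear in \cite{GKMP}. We need one of linear size, so we encode the Chinese rings puzzle directly. For $k=1,\dots,\rho$, take variables $\mathsf a_k,\mathsf b_k,\mathsf c_k$ and clauses
\[
\neg\mathsf a_k\vee\mathsf b_k,\quad
\neg\mathsf c_k\vee\neg\mathsf b_k,\quad
\neg\mathsf c_k\vee\mathsf c_{k-1},\quad
\mathsf a_k\vee\neg\mathsf b_k\vee\mathsf a_{k-1},\quad
\mathsf a_k\vee\neg\mathsf b_k\vee\mathsf c_{k-2},
\]
omitting clauses with an index below $1$. Ring $k$ is off if $\mathsf a_k$ and $\mathsf b_k$ are both false, and on if both are true. To switch, it must pass through the position with only $\mathsf b_k$ true. There the clauses force ring $k-1$ to be on and all lower rings to be off. Conversely, when this holds and every ring is on or off, we can set $\mathsf c_1,\dots,\mathsf c_{k-2}$ in order, switch ring $k$, and reset them in reverse order.

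Let $O_k$ mean that rings $1,\dots,k$ are off. Let $I_k$ mean that ring $k$ is on and the lower rings are off. By induction, one can pass between $O_k$ and $I_k$ without touching the higher rings. Any such passage visits $I_{k-1}$ between two visits to $O_{k-1}$, so by induction it takes at least $2^k$ changes.

Apply the reduction of Appendix \ref{apx:pspace} with $y^0$ all false and with $y^1$ given by $I_\rho$ and all $\mathsf c_k$ false. The resulting ramp is trackable and has $N=\Theta(\rho)$ robots. A play of $\G_3$ that reaches height $-\Delta$ or less can be extended by three moves so that it completes a flip of $z$. Contracting the moves within the groups of seven tokens and deleting the marker moves gives a play of $\G_0$ that is no longer. The original play therefore has at least $2^\rho-3$ moves. By Lemma \ref{lm:embed}, every tracking motion has total length at least $(2^\rho-3)/2$.
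\end{proof}

\section{Supporting Lemmas}
\label{apx:lemmas}
Let a token $z$ of a game $\G$ have even weight $w$ and even radius $r\geq0$. Let $H=\lceil100\sum_i(\abs{w_i}+\abs{r_i})\rceil$, which we assume is positive. Form $\G'$ by replacing $z$ with a \emph{group} of seven ordinary tokens:
\begin{center}
\begin{tabular}{|c|c|c|c|}
\hline
Type & Number & Weight & Nominal interval \eqref{eq:window} for $h/H$\\
\hline
1 & 2 & $9H+(w-r)/2$ & $[-2.25,\ 20.25]$\\
2 & 2 & $8H$ & $[-2,\ 18]$\\
3 & 2 & $24H$ & $[-6,\ 54]$\\
4 & 1 & $50H-r$ & $[-12.5,\ 112.5]$\\
\hline
\end{tabular}
\end{center}
Describe the group by $s=(s_1,s_2,s_3,s_4)$, where $s_k$ is the mean sign of the tokens of type $k$. It contributes $2(s_1+s_2+s_3)+s_4$ to the side, and to the value it contributes
\begin{equation}
Hv(s)+(w-r)s_1-rs_4,\qquad v(s)=18s_1+16s_2+48s_3+50s_4 .
\label{eq:groupvalue}
\end{equation}
The group is \emph{at rest} if $s=\pm s^0$, where $s^0=(1,-1,1,-1)$. It then contributes $\pm1$ and $\pm w$, just as $z$ does. We identify a state $x$ of $\G$, including the initial one, with the state of $\G'$ in which $s=x_zs^0$.

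\begin{lemma}
\label{lm:gadget}
The game $\G'$ has the following properties.
\begin{enumerate}
\item[(i)] Tokens outside the group can move only while it is at rest. The group can pass from one rest position to the other, with the outside tokens fixed, exactly when the corresponding flip of $z$ is a move of $\G$.
\item[(ii)] The reachable states of height at most $-3H$ are exactly those obtained from a reachable state $x$ of $\G$ with $x_z=\sigma(x)$ by flipping the two tokens of type 3 and the token of type 4 in the order $3,4,3$. The resulting height is $-4H+2r-h(x)$.
\end{enumerate}
\end{lemma}
\begin{proof}
In every state $\abs{V-Hv(s)}\leq H/50$. Suppose that $s_4=1$. If $s_3\geq0$ then $v\geq16$, and if $s_3=-1$ then $v=2+18s_1+16s_2$. By symmetry, the only positions with $\abs v<14$ are
\begin{equation}
\pm s^0\ \ (v=0),\qquad\pm(0,0,-1,1)\ \ (v=\pm2),\qquad\pm s^*:=\pm(1,-1,-1,1)\ \ (v=\pm4).
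\label{eq:small}
\end{equation}
Away from rest we thus have $\abs V>H$, and no outside token can move.

Consider a passage from $s^0$ to $-s^0$, and let $V'$ be the value of the outside tokens. Their signs sum to zero, because the side is $\pm1$ at both ends. The errors in using $\sigma v$ for $h/H$ and in using the nominal intervals add up to less than $1/20$. Nominal values therefore decide every move in the following table except the one marked critical.
\begin{center}
\begin{tabular}{|c|c|c|c|c|}
\hline
$s$ & $\sigma$ & $\sigma v$ & Types with a token of sign $\sigma$ & Types that can flip\\
\hline
$(1,-1,1,-1)$ & $+$ & $0$ & 1, 3 & 1, 3\\
$(0,-1,1,-1)$ & $-$ & $18$ & 1, 2, 4 & 1, 4; type 2 is critical\\
$(0,-1,1,1)$ & $+$ & $82$ & 1, 3, 4 & 4\\
$(1,-1,0,-1)$ & $-$ & $48$ & 2, 3, 4 & 3, 4\\
$(1,-1,0,1)$ & $+$ & $52$ & 1, 3, 4 & 3, 4\\
$(1,-1,-1,1)$ & $-$ & $-4$ & 2, 3 & 3\\
\hline
\end{tabular}
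\end{center}
Only the critical move leaves these six positions. By \eqref{eq:groupvalue}, it requires $\abs{-10H+r+V'}\leq10H$, that is, $V'\geq-r$. Reversing the passage and negating all signs gives a passage from $s^0$ to $-s^0$ with outside value $-V'$. Hence $V'\leq r$ as well, and the flip of $z$ is a move of $\G$.

Conversely, suppose that the outside signs sum to zero and $\abs{V'}\leq r$. Flip each of the seven tokens once, in the order of types $1,2,3,4,3,2,1$. The nominal heights are $0,18,-2,50,50,-2,18,0$. The two moves of type 2 require $V'\geq-r$ and $V'\leq r$, respectively, and the other moves lie at least $2$ inside their nominal intervals. Passages from $-s^0$ follow by symmetry. This proves (i), and it shows that the reachable states at rest are the reachable states of $\G$.

A reachable state with $h\leq-3H$ is not at rest. It was therefore entered by a move in the group, and \eqref{eq:window} gives $h\geq-12.5H$. By \eqref{eq:small}, it has $s=\pm s^*$ and $\sigma=\mp1$, so the outside signs sum to zero. Whenever they sum to zero, the table shows that the moves $3,4,3$ connect $\pm s^0$ with $\pm s^*$, whatever the value of $V'$. The height follows by applying $h'=2w_i-h$ three times. This proves (ii).
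\end{proof}

\begin{lemma}
\label{lm:embed}
Fix a rational $\gamma\in(0,1)$. Suppose we are given a game of $n$ ordinary tokens with weights of at most $B$ bits, an integer $\Delta>0$, and a state $x^*$ with $h(x^*)\leq-\Delta$. One can construct in polynomial time a $\gamma$-tight ramp, with $n+2$ robots and $O(B+\log n)$-bit numbers, that is trackable if and only if some play reaches height at most $-\Delta$. If every such play has at least $L_0$ moves, every tracking motion has total length at least $L_0/2$.
\end{lemma}
\begin{proof}
Let $W=4\sum_i\abs{w_i}$. Enlarge the game by two ordinary \emph{helper} tokens of weight $W$, and extend each original state by giving them the signs $+1$ and $-1$. When the helpers have opposite signs, the one of sign $\sigma$ can be flipped. When they have equal signs, $\abs V\geq7W/4$ and no original token can move. The original tokens therefore always follow a play of the original game.

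Let $N=n+2$, and assign to each token a robot of mass
\[
m_i=1-\epsilon w_i,\qquad\epsilon=\frac{\gamma}{1000W^2}.
\]
The helpers are the lightest robots. Every $p\in P$ satisfies $\abs{\sum_ip_i}=\epsilon\abs{\sum_iw_ip_i}<1/100$.

\emph{Vertices.} At a vertex of $P$, all coordinates except possibly one, say $p_i$, are $\pm1$. Their sum is even and hence zero, so $\abs{p_i}<1/100$. Completing these signs with either value of $x_i$ gives a state $x$ with $x_i=\sigma$. We denote the vertex by $q(x,i)$. Every such pair $(x,i)$ gives a vertex, and each vertex has two descriptions, which differ by the flip of $i$. Zero torque gives $m_ip_i=\epsilon\sigma(h-w_i)$, so
\begin{equation}
D(q(x,i))=m_i-\epsilon^2(h-w_i)^2/m_i .
\label{eq:vertex}
\end{equation}
For an original state $x$, write $q(x)$ for the vertex whose free robot is the helper of sign $\sigma$.

\emph{Edges.} On an edge, all coordinates except two, say $p_i$ and $p_j$, are fixed at $\pm1$. Their sum is odd and hence equals $-\sigma$ for some $\sigma=\pm1$. Setting $x_i=x_j=\sigma$ gives a state $x$, which we call the state of the edge. The edge joins $q(x,i)$ to $q(x,j)$, and every such triple $(x,i,j)$ gives an edge.

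Put $\mu=m_i+m_j$ and $\eta=1-\epsilon h$. On the edge, $m_ip_i+m_jp_j=\sigma(\mu-\eta)$. The margin is largest where $p_i=p_j$, and there it equals
\begin{equation}
\mu-\frac{(\mu-\eta)^2}{\mu}=\eta+\frac\mu4-\frac{(\eta-\mu/2)^2}{\mu}
=\frac32-\frac\epsilon4(4h+w_i+w_j)-e .
\label{eq:edge}
\end{equation}
Here $e=\epsilon^2\big(h-(w_i+w_j)/2\big)^2/\mu$, so $0\leq e\leq3\epsilon^2W^2<\epsilon/8$.

\emph{The ramp.} Let $x^0$ be the initial state and let $q^0=q(x^0)$, so that $D(q^0)<1$. By bisection, find a rational $\kappa\in(0,1)$ with $O(\log(N/\epsilon))$ bits such that $p^0=\kappa q^0$ satisfies
\[
\frac32-\frac{\epsilon W}4<D(p^0)<\frac32-\frac{\epsilon W}4+\frac\epsilon8 .
\]
The vertex $q^0$ is open. Since the weights are integers, \eqref{eq:edge} shows that
\begin{equation}
\text{the edge }(x,i,j)\text{ is open}\iff4h+w_i+w_j\geq W .
\label{eq:open}
\end{equation}
If $\lambda$ is the interior coordinate of $q^0$, then every $q\in P$ satisfies $\langle q^0,q^0-q\rangle=\sum_km_k(q_k^0-\lambda)(q_k^0-q_k)$. This is positive unless $q=q^0$, so $F(p^0)=\{q^0\}$. Finally, set
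\[
J_1=M-D_1,\qquad D_1=m_{\min}-\epsilon^2\big(W+\Delta-\tfrac12\big)^2/m_{\min}.
\]
If $i$ is not a helper, \eqref{eq:vertex} is at least $m_{\min}+3\epsilon W/4-6\epsilon^2W^2>D_1$. If $i$ is a helper, use the description in which the helpers have opposite signs. Then $h$ is the height of the original tokens, and $\abs h\leq W/4$. Thus a vertex has $J\geq J_1$ exactly when its free robot is a helper and its original tokens have height at most $-\Delta$. In that case $J>J_1$.

We may therefore take $q^*=q(x^*)$. Moreover, $m_{\min}>D_1\geq1-2\epsilon W>(1-\gamma)m_{\max}$, so the ramp is $\gamma$-tight.

\emph{From plays to walks.} Suppose that a move of the original game flips $i$ and takes $x$ to $x'$. By \eqref{eq:window} and \eqref{eq:open}, the two edges from $q(x)$ through $q(x,i)=q(x',i)$ to $q(x')$ are open. A play that reaches height at most $-\Delta$ thus gives a walk as in Theorem \ref{thm:walk}, and the ramp is trackable.

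\emph{From walks to plays.} Suppose that the ramp is trackable, and take the walk from Theorem \ref{thm:walk}. Two consecutive edges share a vertex $q(x,i)$, so their states are equal or differ by the flip of $i$. No weight exceeds $W$, so \eqref{eq:open} gives $4h+w_i\geq0$ in both states. By \eqref{eq:window}, the flip is a move. The state of the first edge is $x^0$ or differs from it by a helper move. The states along the walk therefore form a play, at the end of which the original tokens have height at most $-\Delta$. If the walk has no edges, $x^0$ already has such a height.

\emph{Length.} By \eqref{eq:face} and \eqref{eq:vertex}, the vertices and times in Theorem \ref{thm:walk} satisfy
\[
\norm{q^k-p(t_k)}^2\leq D(p^0)-D(q^k)<0.51 .
\]
All masses exceed $0.99$, so $\abs{q_i^k-p_i(t_k)}<3/4$ for every $i$. If the play flips token $i$ at the vertex $q^k$, then $q_i^{k-1}=-q_i^{k+1}=\pm1$. Robot $i$ therefore travels more than $1/2$ during $[t_{k-1},t_{k+1}]$. Adjacent vertices have different free robots, so the intervals for different flips of one token do not overlap. Summing over all flips gives the bound $L_0/2$.
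\end{proof}

\end{document}
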